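# The Cauchy–Schwarz Plateau: Sharp Buffer Trade-offs for Input–Output Upper Bounds on Adam's Second Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam stores one second moment per weight. IO-Adam (Chen et al., 2026) saves memory by replacing it with a Cauchy–Schwarz bound, formed from $b$ statistics of each input and $b$ statistics of each output gradient. It tries to tighten this bound with larger buffers and Hölder exponents. We determine how much tightening is possible. We allow any inner product of $b$ real statistics per side that dominates Adam's second moment on every history, and we measure its mean overshoot on independent standard Gaussian data. Let $B$ be the batch size and $N$ the effective number of samples in Adam's averaging window. The best overshoot lies between $(1-3\sqrt{b/N})B$ and $B+2$, and a single column achieves the upper value. For all $b$, it has order $1+B/(1+b/N)$ for signed statistics and $1+B/\log^2(2+b/N)$ for nonnegative statistics, the kind that IO-Adam stores.

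## 1. Introduction

Adaptive optimizers are the standard tool for training large networks. Adam (Kingma & Ba, 2015) scales each update by a moving average of squared gradients, which costs $mn$ numbers for an $n\times m$ layer. Adafactor (Shazeer & Stern, 2018) and GaLore (Zhao et al., 2024) lower this cost by compressing the weight gradient.

IO-Adam (Chen et al., 2026) acts before the weight gradient is formed. The gradient of one weight is an inner product $\langle x,\delta\rangle$, over the batch, of an input and an output gradient. Its square is at most $\|x\|^2\|\delta\|^2$, so the two sides can be tracked separately. The authors use this domination in their regret analysis. To bring the bound closer to Adam, they propose a buffer of $b$ columns and a change of exponents.

These are two choices among many. A column could hold any function of a neuron's history, with unlimited precision. This paper asks how tight the best choice is. We require domination on every history and measure the *overshoot*, the ratio of the estimate's mean to Adam's mean on independent standard Gaussian data. Write $B$ for the batch size, counted in tokens, and $N$ for the effective number of samples in the window. In a long run, $N\approx B/(1-\beta_2)$. **Our contributions are as follows.**

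- We prove that the overshoot has a plateau. One column of fourth moments gives overshoot at most $B+2$, and no buffer of size $b=o(N)$ gives less than $(1-o(1))B$.
- We find the whole trade-off, up to absolute constants, for every batch size, horizon and decay. Past the plateau, signed statistics gain a factor of order $b/N$ and nonnegative statistics only $\log^2(b/N)$, until the overshoot is constant.
- We show that rescaling the learning rate does not remove the gap. We also show that randomized nonnegative estimates, allowed to fail half of the time, gain at most $O(\log^2(2+b))$.

## 2. Related Works

*Table 1.* Best overshoot of factored estimates that dominate Adam's second moment on every history.

| Statistics | Buffer size | Overshoot on Gaussian data |
|---|---|---|
| Signed or nonnegative | $b=o(N)$, $B\to\infty$ | $(1+o(1))B$ |
| Signed | any $b$ | $\Theta(1+B/(1+b/N))$ |
| Nonnegative | any $b$ | $\Theta(1+B/\log^2(2+b/N))$ |

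**Limits of Compressed Optimizer States.** Chen et al. (2026) prove the Cauchy–Schwarz bound but do not quantify its slack. Hu et al. (2026) use the Borsuk–Ulam theorem to obtain minimax bounds for continuous encodings of second moments near a common scale. Our bounds concern the input–output split. They are global and need no continuity.

**One-Sided Estimates.** Scarlatti (2024) refines Cauchy–Schwarz using orthogonal projections, and the square of his bound is a nonnegative estimate with three columns. Abo Khamis et al. (2023) bound join sizes by $\ell_p$ norms. Indyk et al. (2021) prove lower bounds for frequency sketches with one-sided error. We know of no earlier determination of the best mean of a rank-$b$ function that dominates a squared inner product.

**Nonnegative Factorizations.** The closest lower bound is that of Fawzi (2018), who builds on Klartag & Regev (2011). He shows that the kernel $(1-\epsilon)B\langle x,\delta\rangle^2+\epsilon$ on unit vectors has nonnegative rank $\exp(\Omega_\epsilon(\sqrt B))$. After scaling, this is one particular estimate with constant overshoot for a single batch. We cover every dominating estimate at every overshoot, identify the factor $N$, and give matching constructions. We borrow his use of truncation and hypercontractivity. On its own, that argument yields a bound in terms of $\log b$ (Proposition 3.7). The sharp $\log(2+b/N)$ comes from an additional transport step.

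Other ingredients are also borrowed. Exponential perturbations appear in Verdú (1996) and Kalai & Vempala (2005), and our normalizing integral is the Koszul–Vinberg characteristic function of a cone. Transport inequalities are used for converse bounds by Polyanskiy & Wu (2016). Our nonnegative construction uses the positive random features of Choromanski et al. (2021).

## 3. Bounding the Second Moment by Input and Output Statistics

### 3.1. Preliminaries

Fix one weight of a linear layer. At step $t$, let $x_t\in\mathbb R^B$ collect its inputs over the batch, and let $\delta_t\in\mathbb R^B$ collect its output gradients. Write $x=(x_1,\dots,x_T)$ and $\delta=(\delta_1,\dots,\delta_T)$. For a decay $\beta\in(0,1]$, put

$$
\tau=\sum_{a=0}^{T-1}\beta^a,\qquad w_t=\frac{\beta^{T-t}}{\tau},\qquad N=B\tau .
$$

Thus $\sum_t w_t=1$ and $w_t\le B/N$. Adam's bias-corrected second moment is

$$
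V(x,\delta)=\sum_{t=1}^T w_t\langle x_t,\delta_t\rangle^2 .
$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{BT}$. A *coupling* is a law $\pi$ of a pair $(X,\Delta)$ whose two marginals are $\gamma$. We write $\mathbb E_0$ for expectation under the independent coupling, so $\mathbb E_0V=B$. Logarithms are natural.

**Definition 3.1.** A *factored estimate of width $b$* is a function

$$
F(x,\delta)=\sum_{l=1}^b c_l(x)\,r_l(\delta)\ \ge 0,
$$

where $c_l,r_l$ are real Borel functions. It has *nonnegative factors* if all $c_l,r_l\ge0$. It is an *upper estimate* if $F\ge V$ everywhere. Its *overshoot* is $\kappa(F)=\mathbb E_0F/B$. Let $\kappa_\pm(b)$ be the infimum of $\kappa$ over upper estimates of width $b$, and let $\kappa_+(b)$ be the infimum over those with nonnegative factors.

For a whole layer, such an estimate is a product $RC^\top$ that stores $b(m+n)$ numbers. The definition includes both the buffer of IO-Adam and its Hölder variant, which has width one.

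**Remark.** The lower bounds on overshoot persist if $C$ may depend on all input neurons and $R$ on all output neurons. Draw the other neurons' histories independently from $\gamma$, condition on them, and then average.

### 3.2. The Overshoot of IO-Adam and a One-Column Replacement

For $\beta<1$, the bias-corrected estimate of IO-Adam is

$$
F_{\rm IO}=\sum_{l=1}^b\Big(\sum_{t\equiv l \ (\mathrm{mod}\ b)}w_t\|x_t\|^2\Big)\Big(\sum_{t\equiv l\ (\mathrm{mod}\ b)}w_t\|\delta_t\|^2\Big).
$$

For $T>1$ it does not dominate $V$ as it stands. If only the last step is nonzero and $x_T=\delta_T$, then $F_{\rm IO}=w_TV$. It does dominate $\sum_t w_t^2\langle x_t,\delta_t\rangle^2$, which is the form used in Eq. 22 of Chen et al. (2026). Hence $F_{\rm IO}/\sum_t w_t^2$ is an upper estimate for decay $\beta^2$, and the same example shows that no smaller multiple is. Summing geometric series, its overshoot is

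$$
B\,\frac{\sum_l\big(\sum_{t\equiv l}w_t\big)^2}{\sum_t w_t^2}\ \longrightarrow\ B\,\frac{1+\beta^b}{1-\beta^b}\qquad(T\to\infty). \tag{1}
$$

A long buffer therefore brings the overshoot down toward $B$. One column already comes within $2$ of this value.

**Proposition 3.2.** *Let $q(x)=(\sum_t w_t\|x_t\|^4)^{1/2}$. Then $q(x)q(\delta)$ is an upper estimate with overshoot at most $B+2$.*

*Proof.* Two applications of Cauchy–Schwarz give $V\le\sum_t w_t\|x_t\|^2\|\delta_t\|^2\le q(x)q(\delta)$. The mean is $(\mathbb Eq)^2\le\mathbb Eq^2=B(B+2)$. $\square$

This estimate needs only one moving average per neuron.

### 3.3. The Best Overshoot for Each Buffer Size

**Theorem 3.3.** *[Buffer Trade-off] For all integers $B,T,b\ge1$ and all $\beta\in(0,1]$, with $\lambda=b/N$,*

$$
(1-3\sqrt\lambda)\,B\ \le\ \kappa_\pm(b)\ \le\ \kappa_+(b)\ \le\ B+2, \tag{2}
$$

$$
\kappa_\pm(b)=\Theta\Big(1+\frac{B}{1+\lambda}\Big),\qquad
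\kappa_+(b)=\Theta\Big(1+\frac{B}{\log^2(2+\lambda)}\Big). \tag{3}
$$

*The implied constants are absolute.*

The constructions are in Appendix D. The lower bounds come from couplings that increase Adam's second moment far more than they increase the estimate.

**Proposition 3.4.** *Let $F$ be a factored estimate of width $b$ with $0<\mathbb E_0F<\infty$, and let $s\in(0,1)$. There is a coupling $\pi$ such that*

$$
\mathbb E_\pi F\le\Big(1+\frac\lambda s\Big)\mathbb E_0F,\qquad
\mathbb E_\pi\sum_t w_t\|X_t-\Delta_t\|^2\le 2sB,\qquad
\mathbb E_\pi V\ge(1-s)^2B^2 .
$$

A real column can encode an entire history, so counting bits does not prove this. In Appendix B we add a random nonnegative function to $F(X,\cdot)$. The sum is still an upper bound on $F(X,\cdot)$, but it reveals little information about $X$.

**Proposition 3.5.** *Let $F$ have width $b$, nonnegative factors and $\mathbb E_0F<\infty$. There is a coupling $\pi$ such that*

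$$
\mathbb E_\pi F\le 9\,\mathbb E_0F,\qquad \mathbb E_\pi V\ge\frac{B^2}{16\log^2(16(1+\lambda))}.
$$

The proof is in Appendix C. It splits each factor into a low-entropy part and a bounded part, and builds one coupling that controls both.

*Proof of the lower bounds in Theorem 3.3.* Let $F$ be an upper estimate with finite mean. Then $\kappa(F)\ge1$, and $\mathbb E_\pi F\ge\mathbb E_\pi V$ for every coupling. Proposition 3.4 gives

$$
\kappa(F)\ge \frac{(1-s)^2}{1+\lambda/s}\,B .
$$

For $\lambda<1$, take $s=\sqrt\lambda$ and use $(1-s)^2/(1+s)\ge(1-s)^3\ge1-3s$. This proves the lower bound in (2), which is trivial for $\lambda\ge1$. Taking $s=1/3$ gives $\kappa(F)\ge 4B/(27(1+\lambda))$. For nonnegative factors, Proposition 3.5 gives $\kappa(F)\ge B/(144\log^2(16(1+\lambda)))$, and $\log(16(1+\lambda))\le5\log(2+\lambda)$. $\square$

### 3.4. Rescaling and Randomization

#### 3.4.1. A LARGER LEARNING RATE

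Chen et al. (2026) compensate for a larger estimate by raising the learning rate. This amounts to rescaling $F$. Suppose the scale is chosen to match Adam's mean on independent data. The next result does not assume that $F$ dominates $V$.

**Corollary 3.6.** *Let $N\ge512$ and $b\le N/32$. For every factored estimate of width $b$ with $\mathbb E_0F=\mathbb E_0V$, there is a coupling under which, with probability at least $1/2$,*

$$
F\le 8B\qquad\text{and}\qquad V\ge B^2/4 .
$$

On this event, the step multiplier $1/\sqrt F$ is at least $\sqrt{B/32}$ times Adam's multiplier $1/\sqrt V$. This happens even though the inputs and the output gradients each remain standard Gaussian.

#### 3.4.2. ESTIMATES THAT MAY FAIL

The couplings above depend on $F$, so they do not rule out an estimate that uses a random seed and sometimes underestimates. For nonnegative factors, the gain is still at most polylogarithmic.

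**Proposition 3.7.** *Let $F$ have width $b$ and nonnegative factors that depend measurably on a random seed independent of the data. Suppose that $\Pr[F(x,\delta)\ge V(x,\delta)]\ge1/2$ for each fixed $(x,\delta)$. Then*

$$
\mathbb E_{\rm seed}\,\kappa(F)\ge \frac{B}{128\log^2(16b)} .
$$

Both results are proved in Appendix E.

## 4. The Bounds at IO-Adam's Settings

We report no training experiments. Table 2 evaluates (1) and (2) at four buffer sizes used by Chen et al. (2026), with $\beta_2=0.999$, $T\to\infty$ and an illustrative batch of $B=10^5$ tokens. As in Sec. 3.2, every row is measured against Adam with decay $\beta_2^2$.

*Table 2.* Overshoot divided by $B$.

| Buffer size $b$ | 1 | 16 | 128 | 1024 |
|---|---|---|---|---|
| IO-Adam, scaled to dominate | 1999 | 125 | 15.6 | 2.12 |
| One column (Proposition 3.2), at most | 1.00002 | 1.00002 | 1.00002 | 1.00002 |
| Any upper estimate of width $b$, at least | 0.999 | 0.998 | 0.995 | 0.986 |

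At these settings, 1024 optimally designed columns improve on the single column by less than 1.4%.

## 5. Conclusion

We have determined how tightly factored input–output statistics can dominate Adam's second moment, as measured on Gaussian data. The slack that IO-Adam's buffer removes can be removed with one column. Substantially reducing the remaining factor $B$ takes a buffer comparable to the number of samples in the averaging window. Beyond that point, nonnegative statistics improve far more slowly than signed ones.

The results concern the estimate and its step multipliers. They do not bound training loss, and structured data may allow a smaller overshoot. The constructions past the plateau establish sharpness at a fixed horizon and are not proposed as practical optimizers. The trade-off for randomized signed estimates that may fail remains open.

## Impact Statement

This work is theoretical. It may help direct the design of memory-efficient optimizers, and we foresee no other specific societal effect.

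## References

- Abo Khamis, M., Nakos, V., Olteanu, D., and Suciu, D. Join size bounds using $\ell_p$-norms on degree sequences. arXiv:2306.14075, 2023.
- Chen, Y., Huo, Z., and Yan, J. IO-Adam: Rethinking memory-efficient adaptive optimizers from gradient computation. *ICML*, 2026.
- Choromanski, K., et al. Rethinking attention with Performers. *ICLR*, 2021.
- Fawzi, H. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.
- Hu, K., Shah, S. S. A., and Huang, H. Marc: Preserving adaptive updates with limited optimizer state. arXiv:2612.20521, 2026.
- Indyk, P., Narayanan, S., and Woodruff, D. P. Frequency estimation with one-sided error. arXiv:2111.03953, 2021.
- Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *JCSS*, 2005.
- Kingma, D. P. and Ba, J. Adam: A method for stochastic optimization. *ICLR*, 2015.
- Klartag, B. and Regev, O. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
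- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Polyanskiy, Y. and Wu, Y. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.
- Scarlatti, S. Enhanced Cauchy Schwarz inequality and some of its statistical applications. arXiv:2403.13964, 2024.
- Shazeer, N. and Stern, M. Adafactor: Adaptive learning rates with sublinear memory cost. *ICML*, 2018.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- Verdú, S. The exponential distribution in information theory. *Probl. Inf. Transm.*, 1996.
- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.
- Zhao, J., et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

## A. Gaussian Tools

Put $S(x,\delta)=\sum_t w_t\langle x_t,\delta_t\rangle$. By Jensen's inequality and polarization,

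$$
V\ge S^2,\qquad S=\tfrac12\sum_t w_t\big(\|x_t\|^2+\|\delta_t\|^2-\|x_t-\delta_t\|^2\big). \tag{4}
$$

We use three published facts. The first is the inequality of Talagrand (1996): every probability measure $\nu$ satisfies $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$, where $W_2$ is the Euclidean Wasserstein distance.

For the other two, call $(X',\Delta')$ *$\rho$-correlated* if $\Delta'=\rho X'+\sqrt{1-\rho^2}\,G$ with independent $X',G\sim\gamma$ and $\rho\in[0,1]$. Then

$$
\mathbb E\,\phi(X')\psi(\Delta')\le\|\phi\|_{1+\rho}\|\psi\|_{1+\rho}, \tag{5}
$$

$$
|\mathbb E\,\phi(X')\psi(\Delta')|\le\rho\,\|\phi\|_2\|\psi\|_2\quad\text{if }\ \mathbb E\phi=\mathbb E\psi=0 . \tag{6}
$$

Here (5) is Gaussian hypercontractivity, and (6) follows from the Hermite expansion (O'Donnell, 2014, Chapter 11).

**Lemma A.1.** *Let $X\sim\gamma$, and let $U$ be a random vector with finite mutual information $I(X;U)$. On an extended probability space there is $X'\sim\gamma$, independent of $U$, with $\mathbb E\|X-X'\|^2\le2I(X;U)$.*

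*Proof.* Let $\nu_u$ be the law of $X$ given $U=u$. Given $U=u$, let $(X,X')$ follow an optimal coupling of $\nu_u$ and $\gamma$. These couplings can be chosen measurably in $u$ (Villani, 2009, Corollary 5.22). The conditional law of $X'$ is always $\gamma$, which gives independence. Talagrand's inequality bounds the mean cost by $2\,\mathbb E\,\mathrm{KL}(\nu_U\|\gamma)=2I(X;U)$. $\square$

**Lemma A.2.** *Let $L\ge e$ and $\rho=1/\log L$. If $\phi,\psi$ take values in $[0,L]$ and have Gaussian means at most $1$, then $\mathbb E\,\phi(X')\psi(\Delta')\le e^2$ for a $\rho$-correlated pair.*

*Proof.* We have $\mathbb E\phi^{1+\rho}\le L^\rho\,\mathbb E\phi\le e$, and likewise for $\psi$. Apply (5). $\square$

## B. Proof for Proposition 3.4

Write $\mu=\mathbb E_0F$ and $h_x=F(x,\cdot)$.

**The cone.** For $\gamma$-almost every $x$, the function $h_x$ is integrable. Let $\mathcal H$ be the span of these integrable functions, a space of dimension at most $b$. The elements of $\mathcal H$ that vanish almost everywhere form a finite-dimensional subspace, so they all vanish on a common Borel set $D$ with $\gamma(D)=1$.

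Restrict all functions to $D$. An element of $\mathcal H$ that vanishes almost everywhere is now zero. Let $k=\dim\mathcal H$, so $1\le k\le b$, and define

$$
\mathcal K=\{h\in\mathcal H: h\ge0\text{ on }D\},\qquad \ell(h)=\int h\,d\gamma .
$$

The closed convex cone $\mathcal K$ contains the spanning functions $h_x$, so it has nonempty interior. The linear functional $\ell$ is positive on $\mathcal K\setminus\{0\}$. By compactness, it is bounded below on $\mathcal K$ by a positive multiple of any norm. Hence for $\theta>0$, with Lebesgue measure on $\mathcal H$,

$$
0<\int_{\mathcal K}e^{-\theta\ell(h)}dh=\theta^{-k}\int_{\mathcal K}e^{-\ell(h)}dh<\infty .
$$

Let $Z$ have density $p\propto e^{-\theta\ell}\mathbf 1_{\mathcal K}$. Differentiating the logarithm of this identity in $\theta$ gives $\mathbb E\,\ell(Z)=k/\theta$.

**The information bound.** Draw $X\sim\gamma$ independently of $Z$, and set $H=h_X+Z$. Given $X=x$, the density of $H$ is supported on $h_x+\mathcal K\subseteq\mathcal K$. On that set it equals

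$$
p(h-h_x)=e^{\theta\ell(h_x)}p(h).
$$

Its relative entropy with respect to $p$ is therefore exactly $\theta\ell(h_x)$. Mutual information is at most the mean conditional relative entropy to any fixed reference law, so

$$
I(X;H)\le\theta\,\mathbb E\,\ell(h_X)=\theta\mu .
$$

**The coupling.** Choose $\theta=sN/\mu$. Lemma A.1 gives $\Delta\sim\gamma$, independent of $H$, with $\mathbb E\|X-\Delta\|^2\le2sN$. Let $\pi$ be the law of $(X,\Delta)$. Almost surely $\Delta\in D$ and $Z\in\mathcal K$, so $F(X,\Delta)\le H(\Delta)$. By independence,

$$
\mathbb E_\pi F\le\mathbb E\,H(\Delta)=\mathbb E\,\ell(H)=\mu+\frac k\theta\le\Big(1+\frac\lambda s\Big)\mu .
$$

Since $w_t\le B/N$, we have $\mathbb E_\pi\sum_t w_t\|X_t-\Delta_t\|^2\le2sB$. By (4), $\mathbb E_\pi S\ge(1-s)B$, and so $\mathbb E_\pi V\ge(1-s)^2B^2$. $\square$

## C. Proof for Proposition 3.5

A term with a factor of mean zero vanishes almost surely under every coupling, so we drop such terms. The other factors have finite means. After rescaling,

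$$
F=\sum_l a_l\,c_l(x)r_l(\delta),\qquad a_l>0,\quad \mathbb Ec_l=\mathbb Er_l=1,\quad\sum_l a_l=\mathbb E_0F . \tag{7}
$$

**Splitting the factors.** Put $L=256(1+\lambda)^2$ and $\rho=1/\log L$. Write

$$
c_l=LP_l+\phi_l,\qquad r_l=LQ_l+\psi_l,
$$

where $P_l,Q_l$ take nonnegative integer values and $0\le\phi_l,\psi_l<L$. Then $\mathbb EP_l\le1/L$. The entropy of $P_l(X)$ is at most its cross-entropy with the geometric law $j\mapsto(1-1/L)L^{-j}$, which is at most

$$
-\log(1-1/L)+\frac{\log L}{L}\le\frac{2+\log L}{L}\le\frac2{\sqrt L}.
$$

So the vector $P(X)=(P_l(X))_l$ has entropy at most $2b/\sqrt L\le N/8$. The same holds for $Q(\Delta)$.

**The coupling.** Lemma A.1 gives joint laws for $(X,X')$ and $(\Delta,\Delta')$, with all marginals $\gamma$, such that $X'$ is independent of $P(X)$ and $\Delta'$ is independent of $Q(\Delta)$. The errors $\eta=X-X'$ and $\zeta=\Delta-\Delta'$ have mean squared norm at most $N/4$. Thus

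$$
\sum_t w_t\,\mathbb E\|\eta_t\|^2\le B/4,\qquad\sum_t w_t\,\mathbb E\|\zeta_t\|^2\le B/4 . \tag{8}
$$

Join these laws into a Markov chain $X - X' - \Delta' - \Delta$. That is, draw a $\rho$-correlated pair $(X',\Delta')$, and then independently draw $X$ given $X'$ and $\Delta$ given $\Delta'$. Let $\pi$ be the law of $(X,\Delta)$.

The vector $P(X)$ is independent of $X'$, and it is conditionally independent of $\Delta$ given $X'$. It is therefore independent of $\Delta$. In the same way, $Q(\Delta)$ is independent of $X$.

**The mean of $F$.** Expand $c_lr_l=LP_l\,r_l+\phi_l\,LQ_l+\phi_l\psi_l$. The two independence statements give

$$
\mathbb E_\pi[c_lr_l]=(1-\mathbb E\phi_l)+\mathbb E\phi_l\,(1-\mathbb E\psi_l)+\mathbb E_\pi[\phi_l\psi_l]\le1+\mathbb E_\pi[\phi_l\psi_l].
$$

By the Markov property, the last term is the mean of the product of $\mathbb E[\phi_l(X)\mid X']$ and $\mathbb E[\psi_l(\Delta)\mid\Delta']$. These functions take values in $[0,L]$ and have means at most $1$. By Lemma A.2, the term is at most $e^2$. Summing in (7) gives $\mathbb E_\pi F\le(1+e^2)\mathbb E_0F\le9\,\mathbb E_0F$.

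**The mean of $V$.** Since $\mathbb E\|X_t\|^2=\mathbb E\|X'_t\|^2$, we have $\mathbb E\langle\eta_t,X'_t\rangle=-\frac12\mathbb E\|\eta_t\|^2$. Also $\mathbb E[\Delta'\mid X,X']=\rho X'$. These facts and their symmetric versions give

$$
\mathbb E\langle\eta_t,\Delta'_t\rangle=-\tfrac\rho2\,\mathbb E\|\eta_t\|^2,\qquad
\mathbb E\langle X'_t,\zeta_t\rangle=-\tfrac\rho2\,\mathbb E\|\zeta_t\|^2 .
$$

The functions $\mathbb E[\eta_t\mid X']$ and $\mathbb E[\zeta_t\mid\Delta']$ have mean zero. The Markov property and (6), applied to each coordinate, give

$$
\mathbb E\langle\eta_t,\zeta_t\rangle\ge-\tfrac\rho2\big(\mathbb E\|\eta_t\|^2+\mathbb E\|\zeta_t\|^2\big).
$$

Adding these three terms to $\mathbb E\langle X'_t,\Delta'_t\rangle=\rho B$ yields

$$
\mathbb E\langle X_t,\Delta_t\rangle\ge\rho\big(B-\mathbb E\|\eta_t\|^2-\mathbb E\|\zeta_t\|^2\big).
$$

By (8), $\mathbb E_\pi S\ge\rho B/2$. By (4), $\mathbb E_\pi V\ge\rho^2B^2/4$. Substituting $1/\rho=2\log(16(1+\lambda))$ finishes the proof. $\square$

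## D. Proof for the Upper Bounds in Theorem 3.3

**Lemma D.1.** *There is an absolute constant $C_0\ge1$ with the following property. For every integer $d\ge1$, the function $\langle x,\delta\rangle^2$ on $\mathbb R^d\times\mathbb R^d$ is dominated by a function with nonnegative factors, width at most $e^{C_0\sqrt d}$, and mean at most $C_0d$ on independent standard Gaussians.*

*Proof.* Take a $d^{-1/2}$-net of the unit sphere with at most $(3\sqrt d)^d$ points. Let $y\mapsto\hat y$ be a Borel rounding to a nearest net point. For unit vectors $y,z$,

$$
\sqrt d\,\big|\langle\hat y,\hat z\rangle-\langle y,z\rangle\big|\le2 . \tag{9}
$$

Let $M=\lceil8e^{4\sqrt d}(d\log(9d)+2)\rceil$. Draw independent standard Gaussians $\xi_1,\dots,\xi_M\in\mathbb R^d$, and put

$$
\varphi_i(y)=\exp\big(d^{1/4}\langle\xi_i,y\rangle-\sqrt d/2\big),\qquad
K(y,z)=\frac1M\sum_{i=1}^M\varphi_i(\hat y)\varphi_i(\hat z).
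$$

For fixed net points $y,z$, the variable $J=\varphi_1(y)\varphi_1(z)$ satisfies

$$
\mathbb EJ=e^{\sqrt d\langle y,z\rangle},\qquad\frac{\mathbb EJ^2}{(\mathbb EJ)^2}=e^{\sqrt d\|y+z\|^2}\le e^{4\sqrt d}.
$$

As $J\ge0$, we have $\mathbb Ee^{-vJ}\le\exp(-v\,\mathbb EJ+v^2\,\mathbb EJ^2/2)$ for $v\ge0$. Chernoff's bound with $v=\mathbb EJ/(2\,\mathbb EJ^2)$ gives

$$
\Pr\big[K(y,z)<\tfrac12\mathbb EJ\big]\le\exp\big(-Me^{-4\sqrt d}/8\big).
$$

There are at most $(9d)^d$ pairs of net points. By a union bound and (9), with probability at least $1-e^{-2}$,

$$
K(y,z)\ge\frac{e^{\sqrt d\langle y,z\rangle}}{2e^2}\quad\text{for all unit }y,z. \tag{10}
$$

For independent uniform unit vectors, $\mathbb E\langle y,z\rangle^{2j}\le(2j-1)!!/d^j$ and the odd moments vanish. Hence $\mathbb Ee^{\sqrt d\langle y,z\rangle}\le e^{1/2}$, and (9) gives $\mathbb E_\xi\mathbb E_{y,z}K\le e^{5/2}$. By Markov's inequality, $\mathbb E_{y,z}K\le2e^{5/2}$ with probability at least $1/2$. Fix $\xi_1,\dots,\xi_M$ for which both this bound and (10) hold.

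With $y=x/\|x\|$ and $z=\delta/\|\delta\|$, consider

$$
\frac{2e^2}{d}\,\|x\|^2\|\delta\|^2\,\big(K(y,z)+K(y,-z)\big),
$$

taken to be zero if $x=0$ or $\delta=0$. It dominates $\langle x,\delta\rangle^2$ by (10) and the inequality $a^2\le e^a+e^{-a}$. It has nonnegative factors, width $M=e^{O(\sqrt d)}$, and mean at most $8e^{9/2}d$. $\square$

**The signed construction.** Fix a real $d\ge1$ and put $d_t=\lfloor d\,\beta^{(T-t)/2}\rfloor$. Since $\beta^{a/2}\le\beta^{\lfloor a/2\rfloor}$, we have $\sum_{a<T}\beta^{a/2}\le2\tau$. Also, $d_t\ge d\beta^{(T-t)/2}/2$ when $d_t\ge1$, and $\beta^{(T-t)/2}<1/d$ when $d_t=0$. Therefore

$$
\sum_t d_t\le2d\tau,\qquad\sum_{t:\,d_t\ge1}\frac{w_t}{d_t}\le\frac4d,\qquad\sum_{t:\,d_t=0}w_t\le\frac2d . \tag{11}
$$

For each step with $d_t\ge1$, split the batch into $k_t=\lceil B/d_t\rceil$ blocks $I$ of size at most $d_t$. By Cauchy–Schwarz,

$$
\langle x_t,\delta_t\rangle^2\le k_t\sum_I\langle x_{t,I},\delta_{t,I}\rangle^2 . \tag{12}
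$$

Expanding the squares shows that the right side has width at most $\sum_I|I|^2\le Bd_t$. Its mean is $k_tB\le B(1+B/d_t)$.

Sum the right sides of (12) with weights $w_t$. Cover all steps with $d_t=0$ by the single column of Proposition 3.2, restricted to those steps. By (11), that column has mean at most $(2/d)B(B+2)\le6B^2/d$. The resulting upper estimate has

$$
\text{width}\le1+2Nd\le3Nd,\qquad\kappa\le1+10B/d .
$$

For $\lambda\ge3$, take $d=\lambda/3$. For $\lambda<3$, use Proposition 3.2. This proves the signed upper bound in (3).

**The nonnegative construction.** Replace each squared block inner product in (12) by the function of Lemma D.1 in dimension $|I|\le d$. The overshoot becomes at most $C_0(1+10B/d)$. By (11), at most $2d\tau$ steps have $d_t\ge1$, and each has at most $B$ blocks. The width is thus at most

$$
1+2Nd\,e^{C_0\sqrt d}\le Ne^{C_1\sqrt d}
$$

for an absolute constant $C_1\ge1$. For $\lambda\ge e^{C_1}$, take $d=(\log\lambda)^2/C_1^2$, and note that $\log(2+\lambda)\le2\log\lambda$. For smaller $\lambda$, use Proposition 3.2. That proposition also gives the upper bound in (2). $\square$

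## E. Proofs for Sec. 3.4

**Proof of Corollary 3.6.** Apply Proposition 3.4 with $s=1/32$. Then $\mathbb E_\pi F\le2B$, so $F>8B$ with probability at most $1/4$. By Markov's inequality, $\frac12\sum_t w_t\|X_t-\Delta_t\|^2>B/4$ with probability at most $1/8$.

The variable $\sum_t w_t\|X_t\|^2$ has mean $B$ and variance $2B\sum_t w_t^2\le2B^2/N$. By Chebyshev's inequality, it is below $3B/4$ with probability at most $32/N\le1/16$. The same holds for $\Delta$.

These four events have total probability at most $1/2$. Outside them, $F\le8B$, and (4) gives $S\ge B/2$ and $V\ge B^2/4$. $\square$

**Proof of Proposition 3.7.** Let $\bar\kappa=\mathbb E_{\rm seed}\,\kappa(F)$, which we may assume is finite. Put $L=16b$ and $\rho=1/\log L$. The hypothesis gives $\mathbb E_{\rm seed}F\ge V/2$ pointwise, so $\bar\kappa\ge1/2$. This proves the claim if $\rho^2B<64$.

Otherwise, draw a $\rho$-correlated pair $(X,\Delta)$ independently of the seed. Then $S$ has mean $\rho B$ and variance $(1+\rho^2)B\sum_t w_t^2\le2B$. By Chebyshev's inequality and (4), $V<\rho^2B^2/4$ with probability at most $8/(\rho^2B)\le1/8$.

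For each seed, normalize $F$ as in (7), and form $\tilde F$ by truncating every factor at $L$. By Markov's inequality, $\tilde F\ne F$ with probability at most $2b/L=1/8$. Since $F\ge V$ with probability at least $1/2$, we get $\tilde F\ge\rho^2B^2/4$ with probability at least $1/4$. Applying Lemma A.2 to each term of $\tilde F$ gives

$$
\frac{\rho^2B^2}{16}\le\mathbb E\tilde F\le e^2B\,\bar\kappa .
$$

The claim follows because $16e^2<128$. $\square$
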